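# When Do Finitely Many Hyperplane Projections Give the Bregman Projection onto Two Half-Spaces?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid methods for split feasibility problems require the Bregman projection onto an intersection of two half-spaces. The essential case is the projection onto a flat $M$ of codimension two. We ask when it can be obtained exactly from finitely many Bregman projections onto hyperplanes containing $M$. The space is uniformly convex, uniformly smooth and of dimension at least three, and the Bregman distance is that of $\|\cdot\|^p/p$. Two fixed hyperplanes suffice for every $M$ if and only if the space is a Hilbert space. If, for every $M$ and every starting point, finitely many adaptive choices from a countable family depending only on $M$ suffice, then the space is isomorphic to a Hilbert space. An example shows that it need not be isometric to one. For separable spaces, generic finite termination holds exactly when the norm is locally a Hilbert norm on a dense open set. In separable $L_r$ spaces with $r\neq2$ it generically fails.

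## 1. Introduction

Let $C$ and $Q$ be nonempty closed convex subsets of real Banach spaces $E_1$ and $E_2$, and let $A:E_1\to E_2$ be bounded and linear. The split feasibility problem of Censor and Elfving [2] asks for a point of $\Omega=C\cap A^{-1}(Q)$. For $p$-uniformly convex and uniformly smooth spaces, Schöpfer, Schuster and Louis [10] gave an algorithm based on the Bregman projection $\Pi$. Wang [13] obtained strong convergence by means of the step
$$x_{n+1}=\Pi_{D_n\cap E_n}\bar x,\tag{1}$$
where $D_n$ and $E_n$ are half-spaces. Such steps go back to Haugazeau [3]; see also [1]. Shehu [11] proposed a Halpern-type scheme whose stated advantage is that it avoids (1).

In a Hilbert space, step (1) is harmless. If projecting onto one of the half-spaces does not give the answer, one projects onto the intersection $M$ of the two boundaries. For this it is enough to orthogonalize the normals and use the following classical fact (see Ouyang [8, Lemma 2.11]).

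**Theorem 1.1.** *If two hyperplanes $H_1,H_2$ of a Hilbert space have orthogonal normals, then their metric projections satisfy $P_{H_1\cap H_2}=P_{H_2}P_{H_1}$.*

In a Banach space, a Bregman projection onto one hyperplane costs one monotone scalar equation. This suggests the following question about the obstacle that motivates [11].

**Question:** In which Banach spaces can $\Pi_M$ be evaluated by finitely many Bregman projections onto single hyperplanes containing $M$?

We answer it for uniformly convex and uniformly smooth spaces of dimension at least three. Theorem 3.1 shows that two fixed hyperplanes always suffice only in Hilbert spaces. Theorem 3.2 treats separable spaces and allows countably many hyperplanes for each $M$, with the order and number of projections depending arbitrarily on the starting point. It characterizes generic success and generic failure by a local property of the norm. Corollary 3.3 deduces that success for all data forces isomorphism with a Hilbert space, and Theorem 3.5 shows that it does not force isometry.

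Metric projections onto hyperplanes are affine, so the metric version of the Question leads directly to the linearity of best approximation, studied by Rudin and Smith [9]. Bregman projections onto hyperplanes are generally nonlinear, and this reduction is unavailable. The closest geometric results are the Blaschke–Kakutani theorem [6] and its local forms, due to Calvert (see [4]), Ivanov, Mamaev and Nordskova [4], Jerónimo-Castro, Montejano and Morales-Amaya [5], and Zawalski [14]. These assume contractive projections or flat shadow boundaries, and Lemma 2.6 below is a variant of them. Here we assume only that a nonlinear product of unknown length terminates. We show that this forces either a flat piece of a shadow boundary or a local separation of variables.

## 2. Preliminaries

Throughout, $E$ is a uniformly convex and uniformly smooth real Banach space with $\dim E\ge3$. We fix $1<p<\infty$ and let $1/p+1/q=1$. The duality mapping $J$, the derivative of $\|\cdot\|^p/p$, is a homeomorphism of $E$ onto $X=E^*$. Put
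$$\Delta_p(x,y)=\tfrac1q\|x\|^p-\langle Jx,y\rangle+\tfrac1p\|y\|^p .$$
For a nonempty closed convex set $C$, the point $\Pi_Cx$ minimizes $\Delta_p(x,\cdot)$ on $C$. It is characterized by $\langle Jx-J\Pi_Cx,z-\Pi_Cx\rangle\le0$ for all $z\in C$, and it satisfies
$$\Delta_p(\Pi_Cx,z)\le\Delta_p(x,z),\qquad z\in C.\tag{2}$$
Moreover, $\Delta_p(x_n,z)\to0$ implies $x_n\to z$ (see [10]).

We work mostly in $X$. The function $F(\xi)=\|\xi\|^q/q$ is strictly convex and $C^1$, with $F'=J^{-1}$. Its directional derivative $F_a(\xi)=\langle a,J^{-1}\xi\rangle$ is odd and positively homogeneous of degree $q-1$ in $\xi$. For $a\ne0$,
$$t\mapsto F_a(\xi+ta)\quad\text{is strictly increasing.}\tag{3}$$
Let $H(a,c)=\{x\in E:\langle a,x\rangle=c\}$ and $\Gamma(a,c)=JH(a,c)=\{F_a=c\}$. The map $R_{a,c}=J\Pi_{H(a,c)}J^{-1}$ sends $\xi$ to the unique point of $(\xi+\mathbb Ra)\cap\Gamma(a,c)$.

Flats of codimension two are parametrized by $\omega=(a,b,\alpha,\beta)\in X^2\times\mathbb R^2$, with $a,b$ linearly independent. *Generic* $\omega$ means all $\omega$ in a residual subset of this parameter space. Given $\omega$, put
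$$M=H(a,\alpha)\cap H(b,\beta),\qquad N=JM,\qquad V=\operatorname{span}\{a,b\}.$$
Let $\ell$ be the linear functional on $V$ with $\ell(a)=\alpha$ and $\ell(b)=\beta$. The hyperplanes containing $M$ are the $H(l,\ell(l))$ with $0\ne l\in V$. We abbreviate $\Gamma_l=\Gamma(l,\ell(l))$ and $R_l=R_{l,\ell(l)}$.

The plane $Jx+V$ meets $N$ only at $J\Pi_Mx$. This point minimizes $\Phi=F-\langle\cdot,z\rangle$ on the plane, for any fixed $z\in M$, and $R_l$ is exact minimization of $\Phi$ in the direction $l$. Thus a product of maps $R_l$ computes $J\Pi_Mx$ exactly when it sends $Jx$ into $N$. Since they minimize strictly convex coercive functions of one or two variables, $R_{a,c}\xi$ and $\Pi_Mx$ depend continuously on $(a,c,\xi)$ and $(\omega,x)$, respectively.

A *menu* for $\omega$ is a countable family $\mathcal H$ of hyperplanes containing $M$. Its *termination set* is
$$\Sigma(\mathcal H)=\{x\in E:\ \Pi_{H_k}\cdots\Pi_{H_1}x=\Pi_Mx\text{ for some }k\ge1\text{ and }H_1,\dots,H_k\in\mathcal H\}.$$
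This is a countable union of closed sets, one for each finite sequence in $\mathcal H$.

A point of a Banach space is a *Hilbert point* if the norm coincides near it with an equivalent Hilbert norm. Hilbert points form an open set.

**Lemma 2.1** (Shiffman [12, Theorem 3]). *Let $U\subset\mathbb{RP}^n$, $n\ge2$, be open and connected. Let $\mathcal L$ be an open set of projective lines that meet $U$ and cover it. If $\Lambda:U\to\mathbb{RP}^n$ is continuous and injective and maps $L\cap U$ into a line for every $L\in\mathcal L$, then $\Lambda$ is the restriction of a projective linear transformation.*

**Lemma 2.2.**

(a) *A point $x$ is a Hilbert point of $E$ if and only if $Jx$ is a Hilbert point of $X$.*

(b) *Let $W\subset X$ be an open ball with centre $\eta$, and let $Y_0\ni\eta$ be a finite-dimensional subspace. Suppose that $\|\cdot\|^2$ agrees with a quadratic form on $W\cap Y$ for every finite-dimensional $Y\supset Y_0$. Then $\eta$ is a Hilbert point.*

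*Proof.* (a) If two norms agree on an open set $O$, so do their duality mappings. For $y\in O$, both dual norms of $Jy$ equal $\|y\|^{p-1}$, and $JO$ is open. The converse is symmetric.

(b) The forms are compatible and define a quadratic form $G$ on $X$. When $\|h\|$ is half the radius of $W$,
$$2G(h)=\|\eta+h\|^2+\|\eta-h\|^2-2\|\eta\|^2 .$$
This is bounded above and, by uniform convexity, bounded away from zero. ∎

**Lemma 2.3.** *Let $B_0,B_1,B_2$ be linearly independent symmetric bilinear forms on $\mathbb R^n$, $n\ge3$, with $B_0$ positive definite. Then their restrictions to some two-dimensional subspace are linearly independent.*

*Proof.* Choose $x$ such that $B_1(x,x)/B_0(x,x)$ is not an eigenvalue of $B_1$ relative to $B_0$. After subtracting multiples of $B_0$, we have $B_1(x,x)=B_2(x,x)=0$, and $B_1$ is nondegenerate. If the three forms are dependent on every plane containing $x$, then
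$$B_1(x,y)B_2(y,y)=B_2(x,y)B_1(y,y)\quad\text{for all }y.$$
The polynomial $B_1(y,y)$ is irreducible because its rank is at least three, and $B_1(x,\cdot)\neq0$. Hence $B_2$ is a multiple of $B_1$, a contradiction. ∎

**Definition 2.4.** Let $W$ be an open ball in $X$, or $X$ itself, and let $l,l'\ne0$.

- The pair $(l,l')$ is *$c$-flat on $W$* if $\Gamma(l,c)$ meets $W$, and $F_l(\xi+tl')=c$ whenever $\xi\in\Gamma(l,c)\cap W$ and $\xi+tl'\in W$.
- The pair *splits on $W$* if $F_l(\xi+tl')=F_l(\xi)$ whenever $\xi,\ \xi+tl'\in W$.

In both cases $l,l'$ are linearly independent, by (3). Splitting is preserved when $(l_n,l_n')$ converges to a pair $(l,l')$ of nonzero vectors. So is $c$-flatness, provided that $\Gamma(l,c)$ meets $W$: approximate $\xi\in\Gamma(l,c)\cap W$ by $R_{l_n,c}\xi$.

**Lemma 2.5.** *Let $O\neq\emptyset$ and $U$ be open in $X$, and let $l_1,\dots,l_k\in V\setminus\{0\}$. Suppose that*
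$$R_{l_k}\cdots R_{l_1}(O)\subset N,\qquad R_{l_j}\cdots R_{l_1}(O)\subset U\quad(1\le j\le k).$$
*Then there are an open ball $W\subset U$ and $l,l'\in V$ such that either $(l,l')$ splits on $W$, or $\ell(l)=0$ and $(l,l')$ is $0$-flat on $W$.*

*Proof.* Take $k$ minimal among all such sets $O$ and sequences, and put $l=l_1$. The set $R_l(O)=\Gamma_l\cap(O+\mathbb Rl)$ is relatively open in $\Gamma_l$. It is not contained in $N$, since $\Gamma_l$ meets each plane $\xi+V$ in a curve. So $k\ge2$, and by minimality $l'=l_2$ is independent of $l$.

Write $\xi=z+sl+tl'$, with $z$ in a closed complement of $V$. Then $\Gamma_l$ is the graph $s=g(z,t)$ of a continuous function. The set $R_l(O)$ contains the part of this graph over some nonempty open set $Z_0\times I$, where $I$ is an interval.

Suppose that $g(z_0,\cdot)$ is nonconstant on $I$ for some $z_0\in Z_0$. By the intermediate value theorem, there are an open neighbourhood $Z_1\subset Z_0$ of $z_0$ and a nonempty open interval $I'$ with $I'\subset g(z,I)$ for all $z\in Z_1$. As $R_{l'}\xi$ depends only on $(z,s)$, the open set $O'=\{z\in Z_1,\ s\in I'\}$ satisfies
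$$R_{l'}(O')\subset R_{l'}R_l(O).$$
Then $O'$ and $l_2,\dots,l_k$ contradict minimality.

Thus $g$ is independent of $t$ on $Z_0\times I$. Hence $(l,l')$ is $c$-flat, with $c=\ell(l)$, on a ball $W\subset U$ centred at a point $\eta\in\Gamma_l$. If $c=0$, we are done.

If $c\ne0$, put $\tau(\xi)=(c/F_l(\xi))^{1/(q-1)}$ near $\eta$. Choose a ball $W_1\subset W$ about $\eta$ such that $\tau(\xi)\xi'\in W$ for all $\xi,\xi'\in W_1$. Since $\tau(\xi)\xi\in\Gamma_l$, flatness and homogeneity show that $(l,l')$ splits on $W_1$. ∎

**Lemma 2.6.** *Let $a^*,b^*$ be independent, and let $0\ne\eta\in\Gamma(a^*,0)\cap W$. Suppose that for all $(a,b)$ near $(a^*,b^*)$ there is $l'\in\operatorname{span}\{a,b\}$ such that $(a,l')$ is $0$-flat on $W$. Then $\eta$ is a Hilbert point.*

*Proof.* **Step 1: the sets $\Gamma(a,0)$ are hyperplanes near $\eta$.** Write $R_{a,0}\xi=\xi-\lambda_a(\xi)a$. Choose open balls $W'$, $\mathcal U$, $\mathcal V$ about $\eta$, $a^*$, $b^*$ such that the hypothesis holds on $\mathcal U\times\mathcal V$, and
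$$R_{a,0}(W')\subset W,\qquad R_{a,0}\eta\in W'\qquad(a\in\mathcal U).$$
For $(a,b)\in\mathcal U\times\mathcal V$, normalize $l'=b-sa$. Flatness gives $\lambda_a(\xi+tb)=\lambda_a(\xi)+ts$ for $\xi\in W'$ and small $t$. So $\lambda_a$ has a constant derivative on $W'$ in each direction $b\in\mathcal V$.

Since $\mathcal V$ spans $X$, the function $\lambda_a$ is affine on $W'$. Being homogeneous, it agrees there with a linear functional $\mu_a$. We have $\mu_a(a)=1$ and
$$\Gamma(a,0)\cap W'=\ker\mu_a\cap W'.\tag{4}$$

**Step 2: a projective map.** Choose $a^\pm\in\mathcal U$ with $\pm F_{a^\pm}(\eta)>0$, and a ball $W''\subset W'$ about $\eta$ on which these signs persist. Let $Y$ be any finite-dimensional subspace containing $\eta,a^+,a^-$, with $\dim Y\ge3$. Let $U$ be the image of $\mathcal U\cap Y$ in the projective space $\mathbb P(Y)$. The map
$$\Lambda:U\to\mathbb P(Y^*),\qquad\Lambda[a]=[\mu_a|_Y],$$
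is well defined and continuous.

It is also injective. Suppose that $a,a'$ are independent and that $\mu_a,\mu_{a'}$ have the same kernel $T$ in $Y$. Take $0\ne w\in T\cap\operatorname{span}\{a,a'\}$. By (4), $F_w(R_{a,0}\eta+tw)=0$ for small $t$, contrary to (3).

Let $\mathcal L$ consist of the lines $\mathbb P(V')\subset\mathbb P(Y)$ meeting $U$ for which $F'(\xi)$ vanishes on $V'$ at some $\xi\in W'\cap Y$. This family is open, by the continuity of $\Pi_M$ in $\omega$ with $\alpha=\beta=0$. It covers $U$, because $F'(R_{a,0}\eta)$ vanishes on a subspace of $Y$ that contains $a$ and has dimension at least two.

Let $[a],[a'],[a'']\in U$ be distinct points on a line of $\mathcal L$. The subspace $Z=Y\cap\ker\mu_a\cap\ker\mu_{a'}$ meets $W'$. On $Z\cap W'$ we have $F_a=F_{a'}=0$, and hence $F_{a''}=0$. By (4), $\mu_{a''}$ vanishes on $Z$, so the three images under $\Lambda$ are collinear.

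Lemma 2.1 now gives a nondegenerate bilinear form $B$ on $Y$ such that
$$F_a(\xi)=0\iff B(a,\xi)=0\qquad(a\in\mathcal U\cap Y,\ \xi\in W'\cap Y).$$

**Step 3: integration.** For $\xi\in W''\cap Y$, the hyperplane $\{a\in Y:F_a(\xi)=0\}$ meets $\mathcal U$. Hence $F'(\xi)|_Y$ is proportional to $B(\cdot,\xi)$. Euler's identity gives $B(\xi,\xi)\neq0$ and
$$\partial_u\log F(\xi)=q\,\frac{B(u,\xi)}{B(\xi,\xi)},\qquad u\in Y.\tag{5}$$
Write $B=B_{\rm sym}+B_{\rm skew}$. By (5) and the equality of mixed derivatives, $B_{\rm skew}$ vanishes on the hyperplane $T_\xi=\ker B_{\rm sym}(\cdot,\xi)$.

Suppose that $B_{\rm skew}\ne0$. Take $w\notin T_\xi$. As $\dim T_\xi\ge2$, some nonzero $z\in T_\xi$ has $B_{\rm skew}(z,w)=0$, so $B_{\rm skew}(z,\cdot)=0$. This $z$ lies in $T_{\xi'}$ for every $\xi'\in W''\cap Y$, since otherwise $Y=T_{\xi'}\oplus\mathbb Rz$ and $B_{\rm skew}=0$. Hence $B_{\rm sym}(z,\cdot)=0$ too, contradicting nondegeneracy.

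So $B$ is symmetric, and (5) shows that $\|\xi\|^2$ is a constant multiple of $B(\xi,\xi)$ on $W''\cap Y$. The ball $W''$ does not depend on $Y$, so Lemma 2.2(b) applies. ∎

**Lemma 2.7.** *Let $W\subset X$ be an open ball. Suppose that, for every $(a,b)$ in a nonempty open set of independent pairs, $\operatorname{span}\{a,b\}$ contains a pair that splits on $W$. Then $W$ contains a Hilbert point. If $W$ is centred at $0$, then $X$ is a Hilbert space.*

*Proof.* Let $Y$ be a finite-dimensional subspace, with $\dim Y\ge3$, that contains the centre of $W$ and one of the pairs $(a,b)$. We first show that $q=2$ and
$$F=G+\kappa\,(\max\{\varphi,0\})^2\quad\text{on }W\cap Y\tag{6}$$
for some quadratic form $G$, some $\varphi\in Y^*$ and some $\kappa\in\mathbb R$.

Take derivatives on $W\cap Y$ in the sense of distributions. Let $\mathcal S$ be the space of forms
$$B_\psi(u,v)=\langle\partial_u\partial_vF,\psi\rangle,\qquad\psi\in C_c^\infty(W\cap Y).$$
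For $u\neq0$, strict convexity makes $\partial_u^2F$ a positive measure that charges every nonempty open set. So $\mathcal S$ contains a positive definite form.

A splitting pair $(l,l')$ in $Y$ satisfies $B(l,l')=0$ for all $B\in\mathcal S$. Thus any three forms in $\mathcal S$ are dependent on an open set of planes in $Y$. This is the vanishing of a determinant that is polynomial in $(a,b)$, so it holds on all planes. Lemma 2.3 gives $\dim\mathcal S\le2$.

Choose coordinates $y_i$ in which $\mathcal S\subset\operatorname{span}\{I,\operatorname{diag}(d_i)\}$. Then $\partial_i\partial_jF=0$ for $i\ne j$, and so $\partial_j\partial_i^2F=0$. For any three distinct indices there is a nonzero triple $(c_i)$ with $\sum c_i=\sum c_id_i=0$, and hence $\sum c_i\partial_i^2F=0$. Differentiating in $y_i$ shows that $\partial_i^2F$ is constant whenever $c_i\ne0$. At least two of the three $c_i$ are nonzero.

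Therefore, after relabelling, $\partial_i^2F$ is a positive constant for every $i\ge2$. Euler's identity
$$\sum_jy_j\partial_j\partial_i^2F=(q-2)\,\partial_i^2F$$
gives $q=2$ when $i=2$, and then $y_1\partial_1^3F=0$ when $i=1$. On each side of $y_1=0$ the Hessian is constant, so $F$ is a quadratic form there by homogeneity. The two forms differ by a multiple of $y_1^2$. This proves (6).

If $W$ is centred at $0$, evenness of $F$ removes the last term of (6), so $X$ is a Hilbert space.

In general, Lemma 2.2(b) finishes the proof unless $F$ fails to be quadratic on $W\cap Y_1$ for one of these subspaces $Y_1$. In that case, (6) gives a point $\eta\in W\cap Y_1$ near which $F|_{Y_1}$ is not quadratic. For every finite-dimensional $Y\supset Y_1$, the functional $\varphi$ in (6) must then vanish at $\eta$. Consequently,
$$D(h):=F(\eta+h)-F(\eta-h)-2F_h(\eta)=\kappa\,\varphi(h)|\varphi(h)|\qquad(h\in Y,\ \eta\pm h\in W).$$
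The function $D$ is continuous on $X$ and does not depend on $Y$. Choose an open ball $W_0$, centred in $Y_1$, such that $\eta\pm W_0\subset W$ and $D$ has no zero in $W_0$. Then $\varphi$ has constant sign on $(\eta+W_0)\cap Y$ for every such $Y$. Lemma 2.2(b) applies to $\eta+W_0$. ∎

**Lemma 2.8.** *Let $E$ be separable. For every $\omega$ there is a menu whose termination set contains all $x$ such that $\Pi_Mx$ is a Hilbert point.*

*Proof.* Choose $0\ne l\in V$ with $\ell(l)=0$. Cover the Hilbert points of $X$ by countably many open sets $U_i$, on each of which the norm comes from an inner product $(\cdot,\cdot)_i$. Choose $0\ne l_i\in V$ with $(l,l_i)_i=0$. We use the menu with normals $l,l_1,l_2,\dots$.

Suppose that $m=J\Pi_Mx\in U_i$, and iterate $R_{l_i}R_l$ from $Jx$. The iterates stay in a compact sublevel set of $\Phi$ in $Jx+V$. A cluster point $\zeta$ satisfies $\Phi(R_{l_i}R_l\zeta)=\Phi(\zeta)$, so it is fixed by both maps and equals $m$. Hence, for some iterate $\xi$, both $\xi'=R_l\xi$ and $\xi''=R_{l_i}\xi'$ lie in $U_i$.

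On $U_i$, the condition $F_l=0$ means orthogonality to $l$. It holds at $\xi'$, and therefore at $\xi''\in\xi'+\mathbb Rl_i$. Thus $\xi''\in\Gamma_l\cap\Gamma_{l_i}=N$. ∎

## 3. Main Results

**Theorem 3.1.** *Let $E$ be uniformly convex and uniformly smooth, with $\dim E\ge3$, and let $1<p<\infty$. Then $E$ is a Hilbert space if and only if, for every closed flat $M$ of codimension two, there are closed hyperplanes $H_1,H_2$ with*
$$\Pi_M=\Pi_{H_2}\Pi_{H_1}.$$

*Proof.* In a Hilbert space, choose nonzero $l,l'\in V$ with $\ell(l)=0$ and $l'\perp l$. Then $\Gamma_l=l^\perp$ is preserved by $R_{l'}$, so $R_{l'}R_l(X)\subset N$.

Conversely, let $l,l'$ be normals of $H_1,H_2$. The displacement $J\Pi_Mx-Jx$ takes every value in $V$ and lies in $\operatorname{span}\{l,l'\}$, so $l,l'$ is a basis of $V$. For $x\in M$, the two successive displacements sum to zero, and therefore both vanish. Thus $M\subset H_1\cap H_2$.

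For $m\in N$, every point of $\Gamma_l\cap(m+V)$ is sent to $m$ by $R_{l'}$, and so lies on $m+\mathbb Rl'$. Since $\Gamma_l$ meets every line parallel to $l$, we get $\Gamma_l\cap(m+V)=m+\mathbb Rl'$. Hence $(l,l')$ is $\ell(l)$-flat on $X$.

If $\ell(l)\ne0$, homogeneity and oddness show that all nonzero level sets of $F_l$ are invariant under translation along $l'$. The zero set is then invariant as well, so $(l,l')$ splits on $X$.

Let $\mathcal B$ be the set of independent pairs $(a,b)$ whose span contains a pair splitting on $X$. If $\mathcal B$ has an interior point, Lemma 2.7 shows that $X$ is a Hilbert space.

Otherwise the complement of $\mathcal B$ is dense. For independent $(a,b)\notin\mathcal B$, take $\alpha=0$ and $\beta=1$. We must have $\ell(l)=0$, so $(a,l')$ is $0$-flat on $X$ for some $l'\in\operatorname{span}\{a,b\}$. Normalizing $l'$ and passing to limits extends this to all independent pairs. Every $\eta\neq0$ lies in some $\Gamma(a,0)$, so it is a Hilbert point by Lemma 2.6. The local quadratic forms agree where their neighbourhoods overlap, and $X\setminus\{0\}$ is connected. Hence $X$, and therefore $E$, is a Hilbert space. ∎

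**Theorem 3.2.** *Let $E$ be separable, uniformly convex and uniformly smooth, with $\dim E\ge3$, and let $1<p<\infty$.*

(a) *The Hilbert points are dense in $E$ if and only if, for generic $\omega$, some menu has a residual termination set.*

(b) *The space $E$ has no Hilbert point if and only if, for generic $\omega$, every menu has a meagre termination set.*

*Proof.* Fix a countable base of open balls $W_j$ in $X$, and write $a_0=\beta a-\alpha b$. If $(\alpha,\beta)\ne(0,0)$, then $a_0$ spans $\ker\ell$. For each $W_j$ that contains no Hilbert point, define
$$\mathcal A_j=\{\omega:\ a_0\ne0\text{ and }(a_0,l')\text{ is }0\text{-flat on }W_j\text{ for some }l'\in V\},$$
$$\mathcal B_j=\{\omega:\ V\text{ contains a pair that splits on }W_j\}.$$
The set $\mathcal B_j$ is closed, and has empty interior by Lemma 2.7.

The set $\mathcal A_j$ is relatively closed in the open set where $a_0\neq0$ and $\Gamma(a_0,0)$ meets $W_j$. If it had an interior point, we could choose one with $\beta\ne0$. For fixed $\alpha,\beta$, the map $(a,b)\mapsto(a_0,b)$ is then a homeomorphism, and Lemma 2.6 would give a Hilbert point in $W_j$.

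So all these sets are nowhere dense. Removing them, together with $\{\alpha=\beta=0\}$, leaves a residual set $\mathcal G$. The ball in Lemma 2.5 can be shrunk to a member of the base. We conclude:

$(*)$ *If $\omega\in\mathcal G$ and the hypotheses of Lemma 2.5 hold, then $U$ contains a Hilbert point.*

*Proof of (b).* Suppose that there is no Hilbert point, and let $\omega\in\mathcal G$. By $(*)$ with $U=X$, the closed set on which any given finite product equals $\Pi_M$ has empty interior. Hence every termination set is meagre.

If a Hilbert point exists, then $M$ contains one for all $\omega$ in a nonempty open set. For these $\omega$, Lemma 2.8 gives a termination set with nonempty interior.

*Proof of (a).* Suppose that the Hilbert points are dense, and let $O\subset E$ be an open ball. The set of $\omega$ for which $\Pi_M(O)$ contains a Hilbert point is open. To see that it is dense, take any $\omega$ and any $x\in O$. Write $z=\Pi_Mx$ and $Jx=Jz+v$, with $v\in V$. Choose a Hilbert point $z'$ close to $z$. Then $x'=J^{-1}(Jz'+v)$ lies in $O$, and its projection onto the nearby flat $M+(z'-z)$ is $z'$.

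Let $O$ run through a countable base. For generic $\omega$, the set of $x$ such that $\Pi_Mx$ is a Hilbert point is then open and dense, and Lemma 2.8 applies.

Conversely, assume generic residual termination, and suppose that an open ball $U\subset X$ contains no Hilbert point. The parameters with $N\cap U\ne\emptyset$ form a nonempty open set. Choose such an $\omega\in\mathcal G$ that has a menu with residual termination set, and take $z\in M$ with $Jz\in U$. For small $\varepsilon>0$, the open set
$$O_0=J\{x:\Delta_p(x,z)<\varepsilon\}$$
lies in $U$. By (2), it is invariant under every $R_l$. By Baire's theorem, one finite product maps a nonempty open subset of $O_0$ into $N$. This contradicts $(*)$. ∎

**Corollary 3.3.** *Let $E$ be uniformly convex and uniformly smooth, with $\dim E\ge3$, and not necessarily separable. If every $\omega$ has a menu with termination set $E$, then $E$ is isomorphic to a Hilbert space.*

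*Proof.* Let $X_0\subset X$ be a separable closed subspace of dimension at least three. It is the dual of a separable, uniformly convex and uniformly smooth quotient $E_0$ of $E$. For $a,b\in X_0$, the maps $R_l$ and the set $N$ associated with $E_0$ are the restrictions to $X_0$ of those associated with $E$. So $E_0$ inherits the hypothesis.

By Theorem 3.2 and Lemma 2.2(a), $X_0$ has a Hilbert point, and hence an equivalent Hilbert norm. Type 2 and cotype 2 are determined by separable subspaces, and together they characterize the spaces isomorphic to a Hilbert space (Kwapień [7]). The result follows. ∎

**Corollary 3.4.** *Let $E$ be a separable $L_r$ space of dimension at least three, with $1<r<\infty$ and $r\ne2$, and let $1<p<\infty$. Then, for generic $\omega$, every menu has a meagre termination set.*

*Proof.* We check that there is no Hilbert point. If $\dim E=\infty$, then $E$ is not isomorphic to a Hilbert space. In $\ell_r^n$, the squared norm is analytic on each open orthant, so a Hilbert point would make it quadratic on a closed orthant. This gives $(1+t^r)^{2/r}=1+ct+t^2$ for $t\ge0$. Differentiating at $0$ gives $c=0$, and then $t=1$ gives $r=2$. ∎

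The next result shows that "isomorphic" cannot be replaced by "isometric" in Corollary 3.3, even for products that do not depend on the starting point.

**Theorem 3.5.** *Let $p=2$. Every real Hilbert space of dimension at least three has an equivalent 2-uniformly convex and 2-uniformly smooth norm, not induced by an inner product, with the following property. For every closed flat $M$ of codimension two, there are finitely many hyperplanes $H_1,\dots,H_k\supset M$ such that*
$$\Pi_M=\Pi_{H_k}\cdots\Pi_{H_1}.$$

*Proof.* Let $|\cdot|$ be the Hilbert norm, and let $\pi$ be the orthogonal projection onto a fixed plane $\mathbb R^2$. With $T=\{y\in\mathbb R^2:0\le y_2\le y_1\}$, put
$$2F(\xi)=|\xi|^2+\operatorname{dist}(\pi\xi,T)^2+\operatorname{dist}(\pi\xi,-T)^2 .$$
The function $F$ is even, homogeneous of degree two and strongly convex, and its gradient is Lipschitz. So $\sqrt{2F}$ is an equivalent 2-uniformly convex and 2-uniformly smooth norm. Let $X$ be the space with this norm, and let $E=X^*$, which has the same two properties.

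The sum of the two squared distances is a quadratic form on each of the eight sectors bounded by the rays at angles $j\pi/4$. It equals $|y|^2$ on $T$, but equals $3/2$ at $(0,1)$. Hence $E$ is not a Hilbert space.

Fix $\omega$. If some nonzero $l\in V$ has $\pi l=0$, then $F_l(\xi)=(\xi,l)$. In that case $R_{l'}R_l(X)\subset N$ for nonzero $l'\in V$ orthogonal to $l$.

Otherwise, identify $V$ with the Euclidean plane through $\pi$, and let $g=F|_V$. Each plane $\xi+V$ contains a point $\xi_0\in\ker\pi$, and
$$\Phi(\xi_0+v)=g(v)-c(v)+\text{const}$$
for some $c\in V^*$. We need one finite list of line minimizations that reaches the minimizer $m$ of $g-c$, for every $c$ and every starting point.

Put $e(v)=(g-c)(v)-(g-c)(m)$. We have $e(v)\asymp|v-m|^2\asymp|e'(v)|^2$ and $|c|\asymp|m|$. Here and below, constants do not depend on $c$ or on the starting point.

*Stage 1.* Fix nonzero $l,l'\in V$ with $g_l(l')=0$. They are independent, and $g_l$ vanishes on $\mathbb Rl'$. Minimization along $l$ gives a point $sl+tl'$ where $g_l=c(l)$, so $|s|\le C|c|$ by strong convexity. After minimization along $l'$ we have $e\le e(sl)\le C'|m|^2$. If $m=0$, we have reached $m$, and later steps do not move it.

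*Stage 2.* At a point where $\partial_{l'}e=0$, we have $(\partial_le)^2\asymp e$. Since $e'$ is Lipschitz, each further pair of minimizations along $l,l'$ reduces $e$ by a fixed factor. After a fixed number of pairs, the current sublevel set of $e$ lies in the disc $|v-m|\le|m|/3$. Because $1/3<\sin(\pi/8)$, this disc lies in the interior of the union of two adjacent sectors. All later points remain in it.

*Stage 3.* Let $w$ be a nonzero vector on one of the eight rays. Since $g$ is $C^1$ and is a quadratic form on each of the two sectors adjacent to $w$, we have $g_w(v)=\langle g'(w),v\rangle$ on their union. Choose $0\ne w'\in\ker g'(w)$, and minimize along $w$ and then along $w'$. Do this for all eight rays in turn.

When we come to the ray between the two sectors of Stage 2, the first minimization gives $g_w=c(w)$, and the second preserves this equality. As $w,w'$ are independent, the resulting point is $m$. ∎

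## 4. An Application

We return to step (1). Given $\omega$, put
$$K=\{x:\langle a,x\rangle\le\alpha,\ \langle b,x\rangle\le\beta\},\qquad K'=K\cap H(a,\alpha).$$
The set $K$ is the target in (1) when the normals are independent. Sets of the form $K'$ occur as solution sets of split feasibility problems in which $C$ is a hyperplane and $Q$ is a half-space, as in [11, Example 4.2].

The variational characterization gives $Jx-J\Pi_Kx=sa+tb$, where $s,t\ge0$ and the multiplier of an inactive constraint is zero. If $st=0$, then $\Pi_Kx$ is the projection of $x$ onto one of the two half-spaces. The remaining points form the nonempty open set
$$O_\omega=\{x:\ Jx-J\Pi_Mx\in(0,\infty)a+(0,\infty)b\},$$
on which $\Pi_K=\Pi_{K'}=\Pi_M$.

**Corollary 4.1.** *Let $E$ be as in Theorem 3.2 and have no Hilbert point. This holds if $E$ is not isomorphic to a Hilbert space, or if $E$ is as in Corollary 3.4. For generic $\omega$ the following is true. Fix any countable family of hyperplanes containing $M$ and of closed half-spaces bounded by such hyperplanes. Then, for all $x\in O_\omega$ outside a meagre set, no finite sequence of Bregman projections onto members of the family takes $x$ to $\Pi_Kx=\Pi_{K'}x$.*

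*Proof.* At each point, the projection onto a half-space is either the identity or the projection onto its boundary. Apply Theorem 3.2(b). ∎

In this sense, the projection avoided in [11] does not reduce to finitely many projections onto single half-spaces in these $L_r$ spaces, although it does in $L_2$.

**Remark 4.2.** We comment on the hypotheses.

1. The hyperplanes cannot be allowed to depend freely on $x$. For $x\notin M$, the hyperplane through $M$ with normal $Jx-J\Pi_Mx$ gives the answer in one step, but it is defined using that answer.

2. The assumption $\dim E\ge3$ is necessary. If $\dim E=2$, then $M$ is a point of some line $\mathbb Rz$. Take $l\neq0$ annihilating $z$, and take $l'=Jz$. Then $\Gamma_l=\mathbb Rl'$, so two projections suffice.

3. Flats through the origin are not enough for Theorem 3.1. Let $X$ be the $\ell_q$-sum of a Hilbert space $X_1$ and $\mathbb R$, with $q\ne2$. Every plane $V$ contains a nonzero $l\in X_1$, and $\Gamma(l,0)$ is a linear hyperplane. When $\alpha=\beta=0$, any nonzero $l'\in V\cap\Gamma(l,0)$ gives $R_{l'}R_l(X)\subset N$.

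4. The results concern exact evaluation. They give no lower bound on the cost of approximating (1), and they do not assert that the half-spaces arising in a particular run of (1) are generic.
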